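# Critical solver tolerances for Augmented Lagrangian Tracking in distributed constraint-coupled optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian Tracking is a distributed algorithm for convex problems with coupling constraints, whose convergence theory assumes exact local minimizations. We study its last iterate when the local problems at iteration $k$ are solved to an objective accuracy $k^{-\alpha}$. We assume convexity, existence of an optimal multiplier, a relative-interior condition on the local dual domains, and the usual conditions on the consensus weights. Cost and feasibility then converge for every $\alpha>1$, whereas the classical summable-error criterion requires $\alpha>2$. For $1<\alpha<2$, the worst-case cost error, constraint violation and multiplier size behave as $k^{(1-\alpha)/2}$, $k^{-\alpha/4}$ and $k^{1/2-\alpha/4}$, up to an arbitrarily small change in the exponents. For $\alpha<1$ the cost need not converge. For each exponent and margin, the lower bounds hold at infinitely many iterations on one fixed finite-dimensional problem. It has two agents, linear costs, compact local sets, a unique solution and an unbounded set of optimal multipliers.

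*Keywords:* Distributed optimization; Constraint-coupled optimization; Augmented Lagrangian; Inexact ADMM; Lower bounds

## 1. Introduction

In a constraint-coupled problem, several agents minimize the sum of their private costs while sharing limited resources. Augmented Lagrangian Tracking (ALT), due to Falsone and Prandini (2023), solves such problems over a network with a constant penalty parameter. It is the dual implementation of Proximal-Tracking (Falsone & Prandini, 2022), and it reduces to Tracking-ADMM (Falsone, Notarnicola, Notarstefano, & Prandini, 2020) when all coupling constraints are equalities. Its multipliers converge, and its primal iterates become feasible and optimal in cost without any averaging.

Rates were obtained later. Liu, Wu, Wang, and Lu (2025) prove $O(1/k)$ bounds for averaged iterates, and Yuan and Xiao (2026) prove linear convergence under strong convexity and calmness. Like the original analysis, both works take the local minimizations to be exact. Falsone and Prandini (2023, Section 4.2) also vary the solver tolerance on a linear program, and conclude from the experiment that ALT is robust to numerical errors. We ask how far their theorems extend in this direction.

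The classical answer for augmented Lagrangian methods and ADMM is that the errors should be summable (Eckstein & Bertsekas, 1992; Rockafellar, 1976a, 1976b). For an objective accuracy $\varepsilon_k$, this means $\sum_k\sqrt{\varepsilon_k}<\infty$. The last-iterate rates for inexact splitting methods in Davis and Yin (2016) and Liang, Fadili, and Peyré (2016) also assume at least summability. Relative-error methods avoid a prescribed schedule by using a different stopping test and a corrective update, see Solodov and Svaiter (1999) and, over networks, Zhu, Wang, Liang, and Yang (2026). For proximal-gradient minimization, Schmidt, Le Roux, and Bach (2011) allow non-summable errors, with guarantees for the averaged or best iterate of the basic method. We know of no sharp last-iterate result for ALT or ADMM with non-summable errors.

This paper provides one. For $\varepsilon_k=k^{-\alpha}$, and under Assumptions 1–3 below, we show that:

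- cost and feasibility converge if $\alpha>1$, and the cost can fail to converge if $\alpha<1$;
- the multipliers, which converge if $\alpha>2$, can be unbounded if $\alpha<2$;
- for $1<\alpha<2$, our upper and lower bounds on cost error, violation and multiplier size have matching exponents;
- on one fixed problem with compact local sets, no constant tolerance guarantees an eventually small cost error from every initialization.

The errors in the lower bounds are adversarial, and the examples necessarily have an unbounded set of optimal multipliers.

Section 2 introduces the problem. Section 3 describes the inexact algorithm and states the results. Section 4 presents the counterexample, and Section 5 concludes. Proofs are collected in the Appendix.

*Notation.* Norms are Euclidean, $\mathbb 1$ is the all-ones vector, and $\operatorname{relint}$ denotes the relative interior. We write $\operatorname{prox}_F(\pi)$ for the minimizer of $F(y)+\frac12\|y-\pi\|^2$. An $N\times N$ matrix acts blockwise on stacked vectors. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, whose admissible dependence is specified in each proof, and $A\asymp B$ if $A\lesssim B\lesssim A$.

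## 2. Constraint-coupled optimization

Consider $N$ agents and the problem

$$
\inf_{x_i\in X_i}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N A_ix_i=b,\qquad \sum_{i=1}^N h_i(x_i)\le0, \tag{$\mathcal P$}
$$

with $p$ equality and $q$ inequality coupling constraints.

**Assumption 1** (*Convexity*). The sets $X_i\subseteq\mathbb R^{n_i}$, the real-valued functions $f_i$ and the components of $h_i$ are closed and convex. □

Only points at which $h_i$ is finite are considered below. Write $b=\sum_ib_i$. For a slack $\sigma\in\mathbb R^q_+$ and a multiplier $y=(\lambda,\mu)\in\mathbb R^{p+q}$, define

$$
u_i(x,\sigma)=-\big(A_ix-b_i,\ h_i(x)+\sigma\big),\qquad
F_i(y)=\sup_{x\in X_i,\ \sigma\ge0}\ \langle y,u_i(x,\sigma)\rangle-f_i(x).
$$

Thus $F_i$ is the negative of the local dual function for $\mu\ge0$, and is $+\infty$ otherwise. The dual problem is to minimize $\sum_iF_i$.

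**Assumption 2** (*Well-posedness*). The optimal value $f^\star$ of $\mathcal P$ is finite, and $\sum_iF_i$ attains the minimum value $-f^\star$. Moreover, $\bigcap_i\operatorname{relint}(\operatorname{dom}F_i)\ne\emptyset$. □

This is Assumption 2 of Falsone and Prandini (2023), with the local dual functions regarded as functions on $\mathbb R^p\times\mathbb R_+^q$. If they are instead extended to negative $\mu$, their condition implies ours whenever $q=0$ or the common point can be chosen with $\mu>0$. The relative-interior condition holds, in particular, for compact $X_i$ and real-valued $h_i$. We do not adopt the relaxation that they mention for polyhedral functions.

## 3. Augmented Lagrangian Tracking with inexact minimization

### 3.1. Distributed computation framework

**Assumption 3** (*Network*). The consensus matrix $W=(w_{ij})$ is nonnegative, symmetric, doubly stochastic and positive semidefinite. The graph of its positive entries is connected. □

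Fix a penalty $c>0$. Each agent chooses $y_i^0$, $x_i^0$ and $\sigma_i^0\ge0$, and sets $d_i^0=u_i^0=u_i(x_i^0,\sigma_i^0)$. For $k\ge1$ it performs the steps

$$
\begin{aligned}
&\pi_i^k=\textstyle\sum_jw_{ij}\big(y_j^{k-1}-c\,d_j^{k-1}\big)+c\,u_i^{k-1},\\
&(x_i^k,\sigma_i^k)\in\varepsilon_k\text{-}\operatorname*{arg\,min}_{x\in X_i,\ \sigma\ge0}\ f_i(x)+\tfrac1{2c}\|\pi_i^k-c\,u_i(x,\sigma)\|^2,\\
&u_i^k=u_i(x_i^k,\sigma_i^k),\qquad d_i^k=\textstyle\sum_jw_{ij}d_j^{k-1}+u_i^k-u_i^{k-1},\qquad y_i^k=\pi_i^k-c\,u_i^k.
\end{aligned}\tag{1}
$$

Here $\varepsilon_k\text{-}\arg\min$ is the set of feasible points whose value is within $\varepsilon_k$ of the infimum. We call any sequence satisfying (1) a *run with tolerances* $\varepsilon_k$.

Minimizing over $\sigma$ in closed form gives Steps 10–11 of Falsone and Prandini (2023, Algorithm 1), up to an additive constant in the objective. Hence (1) covers that algorithm with Step 10 solved to accuracy $\varepsilon_k$. We measure progress by

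$$
\mathrm{err}_k=\Big|\sum_if_i(x_i^k)-f^\star\Big|,\qquad
\mathrm{viol}_k=\Big\|\sum_iA_ix_i^k-b\Big\|+\Big\|\max\Big\{\sum_ih_i(x_i^k),0\Big\}\Big\|.
$$

### 3.2. Main results

**Theorem 1** (*Upper Bounds*). *Let Assumptions 1–3 hold, and let $c>0$ and $1<\alpha<2$. For every $\eta>0$, every run with tolerances $\varepsilon_k=O(k^{-\alpha})$ satisfies*

$$
\mathrm{err}_k=O\big(k^{\frac{1-\alpha}2+\eta}\big),\qquad
\mathrm{viol}_k=O\big(k^{-\frac\alpha4+\eta}\big),\qquad
\max_i\|y_i^k\|=O\big(k^{\frac12-\frac\alpha4}\big).\quad\square
$$

None of the three exponents can be lowered.

**Theorem 2** (*Lower Bounds*). *Let $0<\alpha<2$ and $\eta>0$. Take $N=2$, $W=\frac12\mathbb 1\mathbb 1^\top$ and $c=1$. There is a problem satisfying Assumptions 1 and 2, with linear costs, compact local sets, only equality coupling constraints and a unique solution, that has the following property. Some run with tolerances $\varepsilon_k=k^{-\alpha}$ satisfies, for infinitely many $k$,*

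$$
\mathrm{err}_k\ge\min\big\{1,k^{\frac{1-\alpha}2-\eta}\big\},\qquad
\mathrm{viol}_k\ge k^{-\frac\alpha4-\eta},\qquad
\min_i\|y_i^k\|\ge k^{\frac12-\frac\alpha4-\eta}.
$$

*The dimension of the problem depends only on $\eta$.* □

The choice $c=1$ is a normalization: multiplying costs, multipliers and tolerances by $c$ gives a run with penalty $c$.

The next statement follows from standard fixed-point arguments and completes the picture.

**Proposition 1** (*Two Benign Cases*). *Let Assumptions 1–3 hold and let $c>0$.*

*(i) If $\sum_k\sqrt{\varepsilon_k}<\infty$, then all $y_i^k$ converge to a common dual solution.*

*(ii) If the set of dual solutions is bounded and $\varepsilon_k\to0$, then the multipliers are bounded, $\mathrm{err}_k\to0$ and $\mathrm{viol}_k\to0$.* □

**Corollary 1** (*Critical Exponents*). *Consider the problems and networks satisfying Assumptions 1–3. In (i) and (ii), let $\varepsilon_k=k^{-\alpha}$ with $\alpha>0$.*

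*(i) The limits $\mathrm{err}_k\to0$ and $\mathrm{viol}_k\to0$ always hold if $\alpha>1$. The first can fail if $\alpha<1$.*

*(ii) The multipliers always converge if $\alpha>2$. They can be unbounded if $\alpha<2$.*

*(iii) There is one two-agent problem with compact local sets such that, for every $\varepsilon>0$, some run with constant tolerance $\varepsilon$ has $\mathrm{err}_k\ge1$ infinitely often.* □

Thus the primal and dual optimality results of Falsone and Prandini (2023, Theorem 2 and Corollary 1) require different accuracies. For $1<\alpha<2$ the primal result survives even though the dual result, from which it was originally deduced, fails. Part (iii) is compatible with their experiment, but shows that the robustness observed there does not follow from their assumptions.

### 3.3. Connections with existing algorithms

For $N=1$, iteration (1) is the centralized augmented Lagrangian method. The proof of Theorem 1 then gives convergence of cost and feasibility already for $\alpha>1/2$, see Remark 1 in the Appendix. For $1/2<\alpha<1$ and small $\eta$, the centralized method therefore solves the problem of Theorem 2 with tolerances under which its distributed counterpart can fail.

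The difference comes from the allocation of resources among the agents, which is part of the state of ALT. An error $\varepsilon$ adds $O(\varepsilon)$ to the squared distance from a solution in the centralized method. Through the allocation, it can add order $\sqrt\varepsilon$ in ALT.

The example has $q=0$, so Theorem 2 applies to Tracking-ADMM. It also uses exact averaging, so it applies to the parallel ADMM for separable problems in Bertsekas and Tsitsiklis (1989).

## 4. The counterexample

Both agents have the same compact convex set $X$, with points $x=(\xi,v,t)$, where $t$ is a scalar. The problem is

$$
\min_{x_1,x_2\in X}\ t_1+t_2\quad\text{subject to}\quad \xi_1-\xi_2=0,\qquad v_1+v_2=0. \tag{2}
$$

Take $b_i=0$, $x_i^0=0$ and $y_i^0=(0,\lambda^0)$, and suppose both agents always return the same point $x^k=(\xi^k,v^k,t^k)$. The average of the $d_i^k$ equals that of the $u_i^k$, which is $(0,-v^k)$. By induction,

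$$
\pi_{1,2}^k=(\mp\xi^{k-1},\lambda^{k-1}),\qquad y_{1,2}^k=\big(\pm(\xi^k-\xi^{k-1}),\lambda^k\big),
$$

and (1) reduces to

$$
x^k\in\varepsilon_k\text{-}\operatorname*{arg\,min}_{x\in X}\ t+\tfrac12\|\lambda^{k-1}+v\|^2+\tfrac12\|\xi-\xi^{k-1}\|^2,\qquad \lambda^k=\lambda^{k-1}+v^k. \tag{3}
$$

We construct the run first and then take $X$ to be the closed convex hull of its points. This follows the idea of convex interpolation in Taylor, Hendrickx, and Glineur (2017). The run consists of infinitely many stages. A stage on time scale $n$, with $\delta\asymp\sqrt{\varepsilon_n}$, has three phases.

1. *Drift.* The errors hold one coordinate of $\xi$ away from its optimum. The resulting small violation moves the multiplier to a distance of order $\sqrt{n\delta}$.
2. *Resonance.* The errors excite slow oscillations until the violation is of order $\sqrt\delta$. Slow rotations also underlie the exact-arithmetic lower bounds of Davis and Yin (2016). We use several frequencies, so that the sum of the oscillating multipliers exceeds all its previous values at nearly full speed.
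3. *Impact.* This record activates a variable whose price is of the order of the large multiplier. The cost jumps to nearly $\sqrt{n\delta}\cdot\sqrt\delta\asymp\sqrt{n\varepsilon_n}$, capped at one. The oscillation then dies out.

The drift of each stage also makes all points from earlier stages unattractive. The same coordinates can therefore be reused, which keeps the dimension finite.

## 5. Conclusions

Under Assumptions 1–3, the critical tolerance exponent of ALT is $1$ for cost convergence and $2$ for multiplier convergence. Between these values, we determined the worst-case exponents of the cost error, the violation and the multipliers. We have not settled cost convergence at $\alpha=1$ or multiplier convergence at $\alpha=2$. The best exponents in a prescribed dimension also remain open.

## Appendix. Proofs

We first write ALT as a perturbed fixed-point iteration. We then show, in Lemma 3, that the residual is governed by the size of the allocation even when the multipliers are much larger. This is the main step towards Theorem 1. The construction for Theorem 2 is independent of these lemmas.

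### Auxiliary results

Dividing costs, multipliers and tolerances by $c$, we assume $c=1$. Stack the local variables, and put

$$
F(y)=\sum_iF_i(y_i),\qquad L=I-W,\qquad \delta_k=\sqrt{2N\varepsilon_k},
$$

$$
\bar y^k=\operatorname{prox}_F(y^k+u^k),\qquad e^k=y^k-\bar y^k.
$$

The function $u\mapsto\inf\{f_i(x):x\in X_i,\ \sigma\ge0,\ u_i(x,\sigma)=u\}$ is proper and convex, with conjugate $F_i$. By Fenchel duality (Rockafellar, 1970, Theorem 31.1), the infimum in (1) is therefore $\langle\bar y_i^k,\pi_i^k\rangle-\frac12\|\bar y_i^k\|^2-F_i(\bar y_i^k)$. With $\gamma_k=\sum_if_i(x_i^k)$, the accuracy requirement and the definition of $F$ give

$$
\gamma_k+F(\bar y^k)-\langle\bar y^k,u^k\rangle\le\tfrac12\big(\delta_k^2-\|e^k\|^2\big),\qquad
\gamma_k+F(y)-\langle y,u^k\rangle\ge0\quad\forall y. \tag{4}
$$

In particular, $\|e^k\|\le\delta_k$.

By Assumption 2 and the subdifferential sum rule (Rockafellar, 1970, Theorem 23.8), there are a dual solution $y^\star$ and vectors $u_i^\star\in\partial F_i(y^\star)$ with $\sum_iu_i^\star=0$. We move this pair to the origin. That is, we subtract $y^\star$ from $y_i^k$ and $\bar y_i^k$, subtract $u_i^\star$ from $u_i^k$, replace $F_i(y)$ by $F_i(y^\star+y)-F_i(y^\star)-\langle u_i^\star,y\rangle$, and redefine

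$$
\gamma_k=\sum_if_i(x_i^k)-f^\star-\Big\langle y^\star,\sum_iu_i^k\Big\rangle. \tag{5}
$$

This preserves (4), the formula for $\bar y^k$, and the relations

$$
y^k=Wy^{k-1}-d^k,\qquad d^k=Wd^{k-1}+u^k-u^{k-1},\qquad \sum_id_i^k=\sum_iu_i^k.
$$

Now $F\ge0=F(0)$ and $\gamma_k\ge0$.

The blocks of the vector $W^2y^k-y^{k+1}-u^{k+1}=-WLy^k+Wd^k-u^k$ sum to zero, so it lies in the range of $L$. Its increment from $k-1$ to $k$ is $L^2y^k$. Hence there are vectors $\rho^k$ with

$$
y^k+u^k=W^2y^{k-1}-L\rho^{k-1},\qquad \rho^k=\rho^{k-1}+Ly^k. \tag{6}
$$

For exact minimization, this reformulation appears in Liu et al. (2025) and Yuan and Xiao (2026).

Let $M$ be the linear span of $\operatorname{dom}F$, and let $P$ be the orthogonal projection onto the subspace $LM$. Define

$$
a^k=Wy^k,\qquad s^k=P\rho^k,\qquad z^k=(a^k,s^k).
$$

Note that $\langle\rho^k,Ly\rangle=\langle s^k,Ly\rangle$ for $y\in M$. For $s\in LM$, set

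$$
T(a,s)=(W\bar y,\ s+L\bar y),\qquad\text{where }\bar y=\operatorname{prox}_F(Wa-Ls),
$$

and let $r_k=\|z^{k-1}-Tz^{k-1}\|$.

**Lemma 1** (*Perturbed Iteration*). *The map $T$ is firmly nonexpansive and $T0=0$. Moreover,*

$$
\|z^k-Tz^{k-1}\|\le\delta_k,\qquad r_{k+1}^2\le r_k^2+\delta_k^2,\qquad \Big\|\sum_iu_i^k\Big\|\le\sqrt N\,(r_k+\delta_k). \tag{7}
$$

**Proof.** Clearly $T0=0$. Let $\Delta$ denote differences between two evaluations of $T$. Since $I=W^2+2WL+L^2$,

$$
\langle\Delta z-\Delta T,\Delta T\rangle=\langle W\Delta a-L\Delta s-\Delta\bar y,\Delta\bar y\rangle+2\langle WL\Delta\bar y,\Delta\bar y\rangle\ge0,
$$

by monotonicity of $\partial F$ and $WL\succeq0$. Thus $T$ is firmly nonexpansive.

The proximal point depends only on the projection of its argument onto $M$. So (6) gives $\bar y^k=\operatorname{prox}_F(Wa^{k-1}-Ls^{k-1})$, and

$$
z^k-Tz^{k-1}=(We^k,PLe^k),\qquad r_k^2=\|a^{k-1}-W\bar y^k\|^2+\|L\bar y^k\|^2.
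$$

The first bound follows from $W^2+L^2\preceq I$.

For the second we argue as in Davis and Yin (2016). Put $R=(I-T)z^{k-1}$, $R+E=(I-T)z^k$ and $\tilde e=z^k-Tz^{k-1}$. Firm nonexpansiveness of $I-T$ gives $\|E\|^2\le\langle E,\tilde e-R\rangle$. Therefore $r_{k+1}^2-r_k^2\le2\langle E,\tilde e\rangle-\|E\|^2\le\delta_k^2$.

The third follows from $\sum_iu_i^k=\sum_i(a_i^{k-1}-a_i^k)$. □

Define

$$
Q(y)=\langle y,WLy\rangle,\qquad G=F+Q,\qquad V_k(y)=\tfrac12\|a^k-Wy\|^2+\tfrac12\|s^k\|^2.
$$

The function $G$ is convex and nonnegative, with $G(0)=0$.

**Lemma 2** (*Energy, Cost and Allocation*). *For $k\ge1$ and $y\in\operatorname{dom}F$,*

$$
G(\bar y^k)+\tfrac12r_k^2+V_k(y)\le V_{k-1}(y)+G(y)+\|s^k\|\|Ly\|+\|s^{k-1}\|\delta_k+\tfrac12\delta_k^2. \tag{8}
$$

*Furthermore, with $C$ independent of $k$,*

$$
\gamma_k\le2(r_k+\delta_k)(\|z^{k-1}\|+\delta_k),\qquad \|s^k\|\le C(1+\gamma_k+r_k+\delta_k). \tag{9}
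$$

**Proof.** By (6), for every $w\in M$,

$$
\langle u^k,w\rangle=\langle a^{k-1}-a^k,Ww\rangle-2\langle WLy^k,w\rangle-\langle s^k,Lw\rangle. \tag{10}
$$

By (4), $F(\bar y^k)-F(y)\le\langle u^k,\bar y^k-y\rangle+\frac12(\delta_k^2-\|e^k\|^2)$. As in Solodov and Svaiter (1999), we are treating $u^k$ as an approximate subgradient at a nearby point. Apply (10) with $w=\bar y^k-y$, and use

$$
\begin{aligned}
\langle a^{k-1}-a^k,Ww\rangle&=\tfrac12\big(\|a^{k-1}-Wy\|^2-\|a^k-Wy\|^2-\|a^{k-1}-W\bar y^k\|^2+\|We^k\|^2\big),\\
-2\langle WLy^k,w\rangle&=Q(y)-Q(\bar y^k)-Q(y^k-y)+Q(e^k),\\
-\langle s^k,L\bar y^k\rangle&=\tfrac12\big(\|s^{k-1}+PLe^k\|^2-\|s^k\|^2-\|L\bar y^k\|^2\big).
\end{aligned}
$$

Since $\|We^k\|^2+2Q(e^k)+\|Le^k\|^2=\|e^k\|^2$, we obtain (8).

Next, (4) gives $\gamma_k\le\langle u^k,\bar y^k\rangle+\delta_k^2/2$. For $w=\bar y^k$, the three terms on the right of (10) are at most $(r_k+\delta_k)\|z^{k-1}\|$, $\delta_k^2$ and $(\|z^{k-1}\|+\delta_k)r_k$, respectively. This proves the first bound in (9).

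By Assumption 2, $\operatorname{relint}(\operatorname{dom}F)$ contains a vector $y^\circ$ with equal blocks. Thus $F(y^\circ+w)$ is bounded for $w$ in a small ball of $M$. By (7), $|\langle y^\circ,u^k\rangle|\lesssim r_k+\delta_k$. The second inequality in (4), together with (10), now yields

$$
-\langle s^k,Lw\rangle\lesssim1+\gamma_k+r_k+\delta_k
$$

on that ball. Its image under $L$ is a neighborhood of zero in $LM$, and $s^k\in LM$. The second bound in (9) follows. □

The next proof compares the last iterate with earlier ones, in the spirit of Shamir and Zhang (2013). Individual iterates are too far from consensus to give the required bound, so we use averages over blocks of increasing length.

**Lemma 3** (*Residual Bound*). *Fix $\kappa\ge1$ and an integer $J\ge1$. Let $n\ge16J$ and $0<\delta\le S\le\kappa n\delta$. Suppose that, for $n/2\le k\le n$,*

$$
\delta_k\le\delta,\qquad\|s^k\|\le S,\qquad\|z^k\|^2\le\kappa nS\delta.
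$$

*Then $r_n^2\le C\,S\delta\,n^{1/J}\log n$, where $C$ depends only on $\kappa$ and $J$.*

**Proof.** All constants in this proof depend only on $\kappa$ and $J$. Put $\Phi(y)=G(y)+S\|Ly\|$ and $\Lambda=n^{1/J}\log n$. Summing (8) gives, for integers $n/2\le t\le t'\le n$,

$$
\sum_{k=t+1}^{t'}\Big(G(\bar y^k)+\tfrac12r_k^2\Big)+V_{t'}(y)\le V_t(y)+(t'-t)\big(\Phi(y)+2S\delta\big). \tag{11}
$$

For $0\le j\le J$, define

$$
\bar m=\Big\lfloor\frac n{8J}\Big\rfloor,\qquad m_*=\min\{\lfloor S/\delta\rfloor,\bar m\},\qquad m_j=\lfloor m_*^{j/J}\rfloor,\qquad t_j=\lceil n/2\rceil+2j\bar m.
$$

Then $m_*\asymp S/\delta$, $m_j\delta\le S$ and $m_{j+1}\le2n^{1/J}m_j$. Consider the following statements.

- $(\mathrm A_j)$: For each $t\in[t_j,n]$, some $y$ satisfies $V_t(y)+m_j\Phi(y)\lesssim\Lambda S^2$.
- $(\mathrm B_j)$: For each $t\in[t_j,n-m_j]$, the average $\hat y$ of $\bar y^{t+1},\dots,\bar y^{t+m_j}$ satisfies $V_{t+m_j}(\hat y)\lesssim\Lambda S^2$.

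Statement $(\mathrm B_0)$ holds because $m_0=1$ and $\|a^k-W\bar y^k\|\le\delta\le S$.

Statement $(\mathrm A_j)$ implies $(\mathrm B_j)$. Indeed, by (11), all $a^k$ in the block lie within $O(\sqrt\Lambda S)$ of one point $Wy$. The same is then true of the $W\bar y^k$ and of their average.

We now show that $(\mathrm B_j)$ implies $(\mathrm A_{j+1})$. Fix $t\in[t_{j+1},n]$, and put $m=m_j$ and $\beta=S^2/m\ge S\delta$. Going backwards from $t$, take $\lceil\bar m/m\rceil$ consecutive blocks of length $m$, numbered $0,1,\dots$. They all lie after $t_j$. Let $\hat y_i$ and $g_i$ be the averages of $\bar y^k$ and $G(\bar y^k)$ over block $i$.

Since $L\bar y^k=s^k-s^{k-1}-PLe^k$, we have $\|L\hat y_i\|\le2S/m+\delta$. By convexity, $\Phi(\hat y_i)\le g_i+3\beta$. Apply (11) from the end of block $i$ to $t$, with $y=\hat y_i$. Using $(\mathrm B_j)$, we get

$$
\frac{V_t(\hat y_i)}m+\sum_{l<i}(g_l-g_i)\le(C\Lambda+5i)\beta. \tag{12}
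$$

Applying (11) over all the blocks with $y=0$ shows that $\min_ig_i\le C_0\beta$ for a constant $C_0$.

For $\nu=0,1,\dots$, let $i_\nu$ be the smallest index with $g_{i_\nu}\le(C_0+10\nu)\beta$. Then $i_{\nu+1}\le i_\nu$. For $i=i_\nu$, every term of the sum in (12) is nonnegative, and the terms with $l<i_{\nu+1}$ exceed $10\beta$. Hence

$$
10\,i_{\nu+1}\le C\Lambda+5\,i_\nu.
$$

Since $i_0\le n$, the choice $\nu=\lceil\log_2n\rceil$ gives $i_\nu\lesssim\Lambda$. For $y=\hat y_{i_\nu}$, (12) then gives $V_t(y)\lesssim\Lambda S^2$. Also $m_{j+1}\Phi(y)\lesssim m_{j+1}\beta\log n\lesssim\Lambda S^2$. This proves $(\mathrm A_{j+1})$.

By induction, $(\mathrm A_J)$ holds. Use it at $t=n-m_*\ge t_J$. By (11), $\sum_{k=t+1}^nr_k^2\lesssim\Lambda S^2$, so some $k$ in this range has $r_k^2\lesssim\Lambda S\delta$. Finally, (7) gives $r_n^2\le r_k^2+m_*\delta^2\lesssim\Lambda S\delta$. □

### Proof of Theorem 1 (Upper Bounds)

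Constants may depend on the run and on $\eta$, but not on $n$. We may assume $\eta<(\alpha-1)/2$, which implies $\eta<\alpha/4$. After enlarging the tolerances, we may also assume that $\delta_k$ is a positive multiple of $k^{-\alpha/2}$. Put

$$
S_n=1+\max_{k\le n}\|s^k\|,\qquad \delta=\delta_{\lceil n/2\rceil}\asymp n^{-\alpha/2}.
$$

Since $\alpha<2$, we have $1+\sum_{k\le n}\delta_k\lesssim n\delta$. Lemma 1 gives $\|z^k\|\le\|z^{k-1}\|+\delta_k$, so $S_n\lesssim n\delta$. Summing (8) with $y=0$ gives $\|z^k\|^2\lesssim nS_n\delta$ for $k\le n$.

Lemma 3 therefore applies for large $n$, with $S=S_n$ and $J>1/\eta$. Together with (9), it yields

$$
r_n\lesssim\sqrt{S_n}\,n^{-\alpha/4+\eta},\qquad \gamma_n\lesssim S_n\,n^{(1-\alpha)/2+\eta}. \tag{13}
$$

Both exponents are negative. The second bound in (9) thus gives $\|s^n\|\le C+o(1)S_n$. If $S_n$ were unbounded, this would fail at large indices with $S_n=1+\|s^n\|$. Hence $S_n$ is bounded.

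The bound on $\mathrm{viol}_n\le2\|\sum_iu_i^n\|$ now follows from (7) and (13). The bound on $\mathrm{err}_n$ follows from (5) and (13), because $-\alpha/4<(1-\alpha)/2$. Finally,

$$
\|y^n\|\le\|Wy^n\|+\|Ly^n\|\le\|z^n\|+r_n+\delta_n\lesssim\sqrt{n\delta}.\qquad\square
$$

**Remark 1.** If $N=1$, then $L=0$ and $s^k=0$. For $1/2<\alpha<1$, (8) gives $\|z^k\|^2\lesssim n\delta^2$ for $k\le n$. Lemma 3 applies with $S=\delta$ and gives $r_n\lesssim\delta n^\eta$. By (9), $\gamma_n\lesssim n^{1/2-\alpha+\eta}$. For small $\eta$ both tend to zero, which proves the claim in Section 3.3.

### Proof of Theorem 2 (Lower Bounds)

Fix an integer $J\ge2$ with $1/J<\eta$. In (2), take

$$
\xi=(\zeta,\chi)\in\mathbb R\times\mathbb R^{J+1},\qquad v=(v',v'')\in\mathbb R^2\times\mathbb R^{J+1},
$$

and split $\lambda=(\lambda',\lambda'')$ in the same way as $v$. Start from $x^0=0$ and $\lambda^0=0$.

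*A certificate of accuracy.* Given a vector $g^k$, define the linear function

$$
\ell_k(x)=t+\langle\lambda^k,v\rangle+\langle g^k,\xi\rangle.
$$

Expanding the squares shows that the objective of (3) at $x$, minus its value at $x^k$, is at least

$$
\ell_k(x)-\ell_k(x^k)-\tfrac12\|\xi^k-\xi^{k-1}-g^k\|^2.
$$

Thus (3) holds, with $X$ the closed convex hull of $\{x^j\}_{j\ge0}$, provided that

$$
\|\xi^k-\xi^{k-1}-g^k\|^2\le\varepsilon_k,\qquad \ell_k(x^k)<\ell_k(x^j)+\varepsilon_k/2 \tag{14}
$$

for all $k\ge1$ and $j\ge0$.

Call a finite sequence $(x^k,g^k)_{1\le k\le k_0}$ *admissible* if:

- (14) holds for $1\le k\le k_0$ and $0\le j\le k_0$;
- $\xi^{k_0}=0$ and $(\lambda'')^{k_0}=0$;
- for $1\le j\le k_0$, we have $t^j\in[0,1]$, the first coordinate of $(v')^j$ is positive, and $t^j+\langle\lambda^{k_0},v^j\rangle>0$.

The empty sequence is admissible. We extend an arbitrary admissible sequence by one stage, and call $x^1,\dots,x^{k_0}$ the *old* points.

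*Parameters.* Choose $\theta\in(0,1]$ so small that $e_+=(1,\theta)$ has positive inner product with every old $(v')^j$. Put $e_-=(\theta/2,-1)$, so that $\langle e_+,e_-\rangle=-\theta/2$.

Next choose a small $S>0$. Every new point will have $t\in[0,1]$ and $\|(\xi,v)\|\le C_JS$, where $C_J$ depends only on $J$. The old inequalities (14) are strict at $x^0=0$. For small enough $S$, they therefore hold at all new points as well.

Finally, let $n$ be large, and put

$$
\delta=(3n)^{-\alpha/2},\qquad m=\lceil1/\delta\rceil,\qquad k_1=k_0+n+m.
$$

For large $n$ we have $n\le k_1\le3n$, and so $\delta^2\le\varepsilon_k$ for $k\le k_1$. Asymptotic notation below refers to $n\to\infty$, with the old points, $J$, $\theta$ and $S$ fixed. Note that $n\delta\to\infty$.

*Phase 1: drift.* Let $\varrho=\sqrt{\delta/(8nS)}$, so that $\varrho=o(\delta)$. For $k=k_0+i$ with $1\le i\le n$, set

$$
\zeta^k=\min\{S,\ i\delta/2,\ (n-i)\delta/2\},\qquad (v')^k=\varrho\,\zeta^ke_+,\qquad g^k=\big(-\varrho\langle(\lambda')^k,e_+\rangle,\ 0\big),
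$$

and let $\chi^k$, $(v'')^k$ and $t^k$ vanish. Then $\|g^k\|\le O(\varrho)+2\varrho^2nS\le\delta/2$ for large $n$. Hence the first condition in (14) holds.

The function $\ell_k$ vanishes at the origin and at all points of this phase. It is positive at the old points for large $n$, by admissibility, the choice of $e_+$, and $g^k\to0$.

At the end of the phase, $\xi=0$ and $\lambda'$ equals

$$
\hat\lambda=(\lambda')^{k_0}+De_+,\qquad D\asymp\sqrt{n\delta}.
$$

*The points of Phases 2 and 3.* Define

$$
\omega_j=m^{-\frac12-\frac j{2J}}\quad(0\le j\le J),\qquad \Omega=\operatorname{diag}(\omega_j),\qquad \beta=\tfrac16m^{-1/J},
$$

$$
\Delta=\tfrac12S\beta\omega_0,\qquad H=S(J+1)-\Delta>0,\qquad \Pi=H-\langle\hat\lambda,e_-\rangle\asymp D.
$$

All remaining points have the form $x(\chi,\sigma)$, with $\chi\in\mathbb R^{J+1}$ and a scalar $\sigma\in[0,1/\Pi]$, given by

$$
\xi=(0,\chi),\qquad v'=\sigma e_-,\qquad v''=\Omega\chi-\sigma\mathbb 1,\qquad t=\Pi\sigma.
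$$

We write $x^k=x(\chi^k,\sigma_k)$ and always take $g^k=(0,-\Omega(\lambda'')^k)$. Then

$$
\ell_k(x(\chi,\sigma))=\sigma\kappa_k,\qquad \kappa_k=H+\langle(\lambda')^k-\hat\lambda,e_-\rangle-\mathbb 1^\top(\lambda'')^k. \tag{15}
$$

*Phase 2: resonance.* For real $\tau\le0$, let $E(\tau)=\max\{1+\tau/m,0\}^2$, and define $\phi=(\phi_0,\dots,\phi_J)$ by

$$
\phi_0(\tau)=SE(\tau)\big(\cos\omega_0\tau+\beta\sin\omega_0\tau\big),\qquad \phi_j(\tau)=SE(\tau)\cos\omega_j\tau\quad(j\ge1).
$$

For $k=k_1+\tau$ with $-m<\tau\le-1$, set $\sigma_k=0$ and $\chi^k=\Omega^{-1}(\phi(\tau)-\phi(\tau-1))$. Then $(\lambda'')^k=\phi(\tau)$. The components of $\chi^k-\chi^{k-1}+\Omega(\lambda'')^k$ are

$$
R_j(\tau)=\frac{\phi_j(\tau)-2\phi_j(\tau-1)+\phi_j(\tau-2)}{\omega_j}+\omega_j\phi_j(\tau).
$$

The derivative $\dot\phi_j$ is Lipschitz. Since $\omega_j\ge1/m$, there is an absolute constant $C$ such that

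$$
|\dot\phi_j|\le CS\omega_j,\qquad |\ddot\phi_j+\omega_j^2\phi_j|\le CS\omega_j/m\quad\text{almost everywhere}.
$$

The second difference is a weighted average of $\ddot\phi_j$ over $[\tau-2,\tau]$. Therefore, for all $\tau\le0$ and another absolute constant $C'$,

$$
|R_j(\tau)|\le C'S(\omega_j^2+1/m)\le2C'S/m.
$$

If $S$ was chosen small enough in terms of $J$, the first condition in (14) follows. Also, $\|\chi^k\|$ and $\|(\lambda'')^k\|$ are at most $C_JS$.

We claim that

$$
\mathbb 1^\top\phi(\tau)\le H\quad(-m\le\tau\le-1),\qquad \mathbb 1^\top\phi(0)=H+\Delta. \tag{16}
$$

The equality is immediate. For the inequality, suppose first that $\omega_0|\tau|\le1$. Then $\beta\sin\omega_0\tau\le-\beta\omega_0/2$. Otherwise, since $\omega_J|\tau|\le1$, some $j\ge1$ has $\omega_j|\tau|\in(m^{-1/(2J)},1]$. For this $j$ we have $1-\cos\omega_j\tau\ge m^{-1/J}/3=2\beta$. In both cases

$$
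\sum_j\cos\omega_j\tau+\beta\sin\omega_0\tau\le J+1-\beta\omega_0/2,
$$

and (16) follows from $0\le E\le1$. In particular, $\kappa_k\ge0$ throughout Phase 2.

*Phase 3: impact and decay.* From $k=k_1$ onwards, let $(\chi^k,\sigma_k)$ minimize the objective of (3) over the points $x(\chi,\sigma)$. The optimality conditions are

$$
\chi^k-\chi^{k-1}=-\Omega(\lambda'')^k,\qquad \sigma_k\in\operatorname*{arg\,min}_{0\le\sigma\le1/\Pi}\ \sigma\kappa_k. \tag{17}
$$

Thus the first condition in (14) holds with zero error. Writing $\sigma=\sigma_{k_1}$, the multiplier update and (17) give

$$
(\lambda'')_j^{k_1}=\phi_j(0)-\frac{\sigma+\omega_jR_j(0)}{1+\omega_j^2}.
$$

Since $J\ge2$, we have $\omega_jR_j(0)=O(m^{-3/2})=o(\Delta)$. By (15) and (16), for large $n$,

$$
\kappa_{k_1}\le(J+3)\sigma-\Delta/2,\qquad \mathbb 1^\top(v'')^{k_1}\ge\Delta/2-(J+1)\sigma.
$$

By (17), either $\sigma=1/\Pi$ or $\kappa_{k_1}\ge0$. Moreover, $\|(v')^{k_1}\|\ge\sigma$. We conclude that

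$$
t^{k_1}\ge\min\Big\{1,\frac{\Pi\Delta}{2J+6}\Big\},\qquad \|v^{k_1}\|\gtrsim\Delta. \tag{18}
$$

Now let $Z^k=(\chi^k,(\lambda')^k-\hat\lambda,(\lambda'')^k)$. For $k\ge k_1$, (15) and (17) give

$$
\langle Z^k,Z^k-Z^{k-1}\rangle=\sigma_k(\kappa_k-H)\le0.
$$

Hence $\|Z^k\|^2+\|Z^k-Z^{k-1}\|^2\le\|Z^{k-1}\|^2$. This gives the promised bound $C_JS$ on the new points. It also shows that the increments of $Z^k$ tend to zero, so $(\lambda'')^k\to0$ by (17).

The vector $(\lambda')^k-\hat\lambda$ is a nonnegative multiple of $e_-$. So eventually $\kappa_k>0$ and $\sigma_k=0$. From then on, each complex number $\lambda''_j+\mathrm i\chi_j$ is divided by $1+\mathrm i\omega_j$ at every step, and decays geometrically.

We stop at a late iteration and append two steps with $\sigma=0$. The first has $\chi=-\Omega^{-1}\lambda''$, which resets $\lambda''$ to zero. The second has $\chi=0$. In both, $g^k=0$ and $\kappa_k\ge H$. The tolerances decay only polynomially, so these steps satisfy the first condition in (14) if we stop late enough. Let $k_2$ be the last index.

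*The remaining inequalities.* We check that $\ell_k(x^k)\le\ell_k(x^j)$ for every new $k$ and all $0\le j\le k_2$.

For $k$ in Phase 1, only the points $x(\chi,\sigma)$ remain to be checked. There $\ell_k=\sigma\big(H+\langle(\lambda')^k-\hat\lambda,e_-\rangle\big)\ge0$, because $(\lambda')^k-\hat\lambda$ is a nonpositive multiple of $e_+$.

For $k$ in Phases 2 and 3, $x^k$ minimizes $\ell_k$ over the points $x(\chi,\sigma)$. These include the origin, so $\ell_k(x^k)\le0$. Uniformly in such $k$, we have $(\lambda')^k=De_++O(1)$, while $(\lambda'')^k$ and $g^k$ are bounded. At a point of Phase 1, $\ell_k$ equals $\varrho\zeta^j\langle(\lambda')^k,e_+\rangle\ge0$. At an old point it equals $D\langle e_+,(v')^j\rangle+O(1)$, which is positive for large $n$.

*Restoring admissibility.* We have $\xi^{k_2}=0$ and $(\lambda'')^{k_2}=0$. The quantity $t^j+\langle\lambda^{k_2},v^j\rangle=\ell_{k_2}(x^j)$ is positive at old points and nonnegative at new ones. The first coordinate of $(\lambda')^{k_2}$ is positive, and that of every new $(v')^j$ is nonnegative.

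Add a small number $\iota>0$ to the first coordinate of every new $(v')^j$. Update the multipliers accordingly and leave the $g^k$ unchanged. For new $j$, both that coordinate and $t^j+\langle\lambda^{k_2},v^j\rangle$ increase strictly, so they become positive. The finitely many strict inequalities already established persist if $\iota$ is small. The extended sequence is therefore admissible.

*Conclusion.* We have

$$
D\asymp n^{\frac12-\frac\alpha4},\qquad \Delta\asymp n^{-\frac\alpha4-\frac\alpha{2J}},\qquad \Pi\Delta\asymp n^{\frac{1-\alpha}2-\frac\alpha{2J}},
$$

and $\alpha/(2J)<\eta$. By (18), taking $n$ large and then $\iota$ small ensures that, at $k=k_1$,

$$
t^k\ge\min\{1,k^{\frac{1-\alpha}2-\eta}\},\qquad \|v^k\|\ge k^{-\frac\alpha4-\eta},\qquad \|\lambda^k\|\ge k^{\frac12-\frac\alpha4-\eta}. \tag{19}
$$

Repeat the extension indefinitely, with $S\to0$, and let $X$ be the closed convex hull of all the points. It is compact, and (14) shows that the sequence is a run.

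Since $0\in X$ and $t\ge0$ on $X$, we have $f^\star=0$, and the zero multiplier is optimal with no duality gap. Compactness makes each $F_i$ finite everywhere. Assumptions 1 and 2 therefore hold.

The first coordinate of $v'$ is nonnegative on $X$, so it vanishes for both agents at any feasible point of (2). The set $X$ is the convex hull of the $x^j$ and their accumulation points. Among these, the coordinate vanishes only at points with $\xi=0$ and $v=0$. Hence the origin is the unique solution.

Finally, $\mathrm{err}_k=2t^k$, $\mathrm{viol}_k=2\|v^k\|$ and $\|y_i^k\|\ge\|\lambda^k\|$. The theorem follows from (19). □

### Proof of Proposition 1 (Two Benign Cases)

At a fixed point $(a,s)$ of $T$, we have $L\bar y=0$, $a=\bar y$ and $-Ls\in\partial F(\bar y)$. Thus the blocks of $\bar y$ are equal to one dual solution.

(i) In finite dimension, iterating a firmly nonexpansive map that has a fixed point, with summable errors, produces a sequence converging to a fixed point (Rockafellar, 1976a, Theorem 1). So $z^k$ converges. The claim follows from continuity of $\operatorname{prox}_F$ and $e^k\to0$.

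(ii) Take $y^\circ$ and $w$ as in the proof of Lemma 2. At a fixed point, the subgradient inequality gives $-\langle s,Lw\rangle\le F(y^\circ+w)$, which bounds $s$. Hence the fixed-point set $\mathcal Z$ is compact.

For each $z$, $\operatorname{dist}(T^mz,\mathcal Z)$ decreases to zero. By Dini's theorem, there is an $m$ for which this distance is at most $1/2$ whenever $\operatorname{dist}(z,\mathcal Z)\le1$. Nonexpansiveness then gives, for all $z$,

$$
\operatorname{dist}(T^mz,\mathcal Z)\le\max\{\operatorname{dist}(z,\mathcal Z)-\tfrac12,\ \tfrac12\}.
$$

Since $\|z^{k+m}-T^mz^k\|\to0$, the sequence $z^k$ is bounded, and so is $y^k$.

For any fixed $l$, sum (8) with $y=0$ over the last $l$ iterations and use (7). This gives $\limsup_nr_n^2\le C/l$, with $C$ independent of $l$. Thus $r_n\to0$, and the claim follows from (5), (7) and (9). □

### Proof of Corollary 1 (Critical Exponents)

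Parts (i) and (ii) follow from Theorems 1 and 2, with $\eta$ small, and Proposition 1(i). In (i), the case $\alpha\ge2$ is covered because a run remains a run when the tolerances are enlarged.

For (iii), take the problem of Theorem 2 with $\alpha=1/2$ and $\eta=1/4$. Given $\varepsilon>0$, choose a stage ending at an index $k_2$ with $k_2^{-1/2}\le\varepsilon$. Initialize with $x_i^0=0$ and $y_i^0=(0,\lambda^{k_2})$. Since $\xi^{k_2}=0$, the rest of the constructed sequence satisfies (3) from this initialization with tolerance $\varepsilon$. By (19), its cost error is at least one infinitely often. □
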